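# A sharp threshold for the convergence time of the standard particle swarm optimization algorithm on strongly convex functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Luo and Yang proposed a parameter condition meant to make a particle swarm gather at its best position. This letter asks how long the gathering takes in dimension $D$. The standard algorithm is analyzed with all best positions updated, for positive parameters in the second-order stability region and smooth strongly convex objectives of condition number at most $\kappa$. An explicit threshold $\kappa^*(\omega,c_1,c_2)$ is found. For any fixed swarm size of at least two, the convergence time, in the worst case over objectives and initial states, is $O(\sqrt D)$ if $\kappa<\kappa^*$, polynomial in $D$ if $\kappa=\kappa^*$, and at least exponential in $D$ if $\kappa>\kappa^*$. When $c_1=c_2$, the proposed condition selects exactly those stable parameters that are exponentially slow, in this sense, on the sphere function.

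*Keywords:* Particle swarm optimization; Analysis of algorithms; Convergence time; Parameter selection

## 1. Introduction

Particle swarm optimization (PSO), due to Kennedy and Eberhart [13], minimizes a function with a population of moving points. Particle $i$ has a position $X_i$ and a velocity $V_i$. It is pulled, with random strengths, toward its own best position $P_i$ and toward the best position $G$ of the swarm. The motion is governed by an inertia weight $\omega$ and acceleration coefficients $c_1,c_2$.

Early analyses, such as those of Clerc and Kennedy [8] and Trelea [20], replaced the random strengths by constants. Jiang, Luo and Yang [12] kept the randomness and froze $P_i$ and $G$ (see also Poli [17]). For $0\le\omega<1$, they showed that the variance of the position converges when

$$f(1)=(c_1+c_2)(1-\omega^2)+\Big(\frac{c_1^2+c_2^2}{6}+\frac{c_1c_2}{2}\Big)\omega-\frac{c_1^2+c_2^2}{3}-\frac{c_1c_2}{2}\tag{1}$$

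is positive. This is now called second-order stability. They went on to claim that the whole swarm converges to $G$ if

$$0<f(1)<c_2^2(1+\omega)/6,\tag{2}$$

and recommended (2) for parameter selection. Lehre and Witt [14] found an error in that step and gave a counterexample with a discontinuous objective.

Later stability results weaken the freezing assumption, but they still make assumptions on the behavior of the best positions [2,7]. Schmitt and Wanka [19] treat the true dynamics in one dimension and a modified algorithm in higher dimensions. Other recent work concerns regularized models or scaling limits [1,4,11]. Experiments favor parameters with a small variance in high dimensions [16]. None of these works gives a bound, polynomial in the dimension, on the time that the unmodified swarm needs to gather.

This leaves a question about the upper inequality in (2). Does it describe any property of the real swarm? It is shown here that for $c_1=c_2$ it marks an exact boundary between polynomial and exponential convergence time, and that the recommended side is the slow one.

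Convergence time has the following meaning in this letter. Let $\mathcal C_\kappa$, for $\kappa\ge1$, be the class of objectives $F\in C^2(\mathbb R^D)$ with $I\preceq\nabla^2F\preceq\kappa I$. The *spread* and the *initial energy* of a swarm of $M$ particles are

$$\begin{aligned}S(t)&=\sum_{i=1}^M\big(|X_i(t)-P_i(t)|^2+|X_i(t)-G(t)|^2+|V_i(t)|^2\big),\\ \mathcal E&=\sum_{i=1}^M\mathcal E_i,\qquad \mathcal E_i=F(X_i(0))-\min F+|V_i(0)|^2 .\end{aligned}\tag{3}$$

The *convergence time* is

$$T_\kappa(D)=\sup\ \frac1{\mathcal E}\sum_{t=0}^\infty E\,S(t),\tag{4}$$

where the supremum is over $F\in\mathcal C_\kappa$ and all initial states with $\mathcal E>0$. The expected number of iterations with $S(t)>\varepsilon\mathcal E$ is thus at most $T_\kappa(D)/\varepsilon$. If $T_\kappa(D)$ is finite, then $X_i(t)-G(t)$ and $P_i(t)-G(t)$ tend to zero in mean square and almost surely. As in [12], it is not asserted that $G(t)$ approaches the minimizer.

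The main result, Theorem 5, concerns positive second-order stable parameters and fixed $M\ge2$. It states that $T_\kappa(D)$ is polynomially bounded if and only if $\kappa$ is at most

$$\kappa^*=\frac{6f(1)}{c_1c_2(1+\omega)}.\tag{5}$$

The upper bounds hold from every initial state and use no stagnation assumption. The exponential lower bound uses uniformly random initial positions and velocities, with a wide velocity range and with the best particle started at rest.

## 2. Particle swarm optimization algorithm

### 2.1. Standard algorithm

With $\circ$ denoting the coordinatewise product, the update equations are

$$V_i(t+1)=\omega V_i(t)+c_1r_{1,i}(t)\circ(P_i(t)-X_i(t))+c_2r_{2,i}(t)\circ(G(t)-X_i(t)),\tag{6}$$

$$X_i(t+1)=X_i(t)+V_i(t+1),\tag{7}$$

$$P_i(t+1)=\begin{cases}X_i(t+1)&\text{if }F(X_i(t+1))<F(P_i(t)),\\ P_i(t)&\text{otherwise.}\end{cases}\tag{8}$$

The vectors $r_{1,i}(t),r_{2,i}(t)$ are independent and uniform on $[0,1]^D$. The point $G(t)$ is a best one among $P_1(t),\dots,P_M(t)$, and it changes only upon a strict improvement. An initial state is any choice of vectors with $F(P_i(0))\le F(X_i(0))$. No clamping is used.

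**Throughout the letter, $0<\omega<1$, $c_1,c_2>0$ and $f(1)>0$.** Unless stated otherwise, $F\in\mathcal C_\kappa$ and the initial state is deterministic. After a translation, $\min F=F(0)=0$, so that $|x|^2\le2F(x)\le\kappa|x|^2$. The letter $C$ and the constants in $O(\cdot)$ depend only on $\omega,c_1,c_2,\kappa$, and may change from line to line. Conditioning on the history up to time $t$ is written $E_t$ or $\Pr_t$.

### 2.2. Recurrence for one particle

Fix a particle $i$ and write $X_t,V_t,P_t,G_t$ for its vectors. The last two keep moving. Following [12], let

$$\nu=\frac{c_1+c_2}2,\quad \psi=1+\omega-\nu,\quad R=\frac{c_1^2+c_2^2}{12}.$$

Further, let $\mu=c_1/(c_1+c_2)$, $Q=c_1c_2\,\mu(1-\mu)/6$, and

$$m_t=\mu P_t+(1-\mu)G_t,\qquad Y_t=X_t-m_t,\qquad Z_t=P_t-G_t,$$

$$s_t^2=|X_t-P_t|^2+|X_t-G_t|^2,\qquad q_t^2=s_t^2+|V_t|^2 .$$

Eq. (6) gives

$$V_{t+1}=\omega V_t-\nu Y_t+N_{t+1},\qquad |V_{t+1}|\le\omega|V_t|+2\nu s_t,\tag{9}$$

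where $E_tN_{t+1}=0$ and, with $\tau=(c_2^2\mu-c_1^2(1-\mu))/6$,

$$E_t|N_{t+1}|^2=\frac{c_1^2|P_t-X_t|^2+c_2^2|G_t-X_t|^2}{12}=R|Y_t|^2+Q|Z_t|^2+\tau\langle Z_t,Y_t\rangle.\tag{10}$$

Define $h_{-1}=0$, $h_0=1$ and $h_{k+1}=\psi h_k-\omega h_{k-1}$. A recurrence $y_{t+1}=\psi y_t-\omega y_{t-1}+w_{t+1}$ has the solution

$$y_t=h_ty_0-\omega h_{t-1}y_{-1}+\sum_{k=1}^th_{t-k}w_k.\tag{11}$$

Eq. (1) can be rewritten as

$$f(1)=(1-\omega)\big((1+\omega)^2-\psi^2\big)-(1+\omega)R.$$

Hence $|\psi|<1+\omega$, and $h_k$ decays geometrically. Put $H=\sum h_k^2$ and $H_1=\sum h_kh_{k+1}$. Multiplying the recurrence for $h$ by $h_k$ and summing gives $(1+\omega)H_1=\psi H$. Squaring it and summing gives $H-1=(\psi^2+\omega^2)H-2\psi\omega H_1$. It follows that $f(1)=(1+\omega)(1/H-R)$, and therefore

$$HR<1,\qquad \sigma^2:=\frac{HQ}{1-HR}=\frac{(1+\omega)Q}{f(1)},\qquad \mu(1-\mu)=\kappa^*\sigma^2.\tag{12}$$

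The number $\sigma^2$ is the limiting variance found in [12] for frozen best positions at unit distance. The last identity suggests where the threshold comes from. Convexity lowers the objective at $m_t$ by at least $\mu(1-\mu)|Z_t|^2/2$, while scattering around $m_t$ can raise it by about $\kappa\sigma^2|Z_t|^2/2$.

## 3. Convergence time analysis

The comparison just made presumes a particle in equilibrium, whereas every update of a best position disturbs the equilibrium. Section 3.1 bounds the effect of these disturbances by the total squared movement of the best positions. Sections 3.2 and 3.3 bound this movement in terms of the decrease of the objective. Section 3.4 gives the lower bound, and Section 3.5 combines the results.

Fix a horizon $n\ge1$. For a process $y$, write $\Delta y_t=y_{t+1}-y_t$ and $\|y\|^2=\sum_{t=0}^{n-1}E|y_t|^2$. For particle $i$, put

$$J_i=\|q\|^2,\qquad K_i=\|\Delta P\|^2+\|\Delta G\|^2,\qquad U_i=\sum_{t=0}^{n-1}E\,[F(X_t)-F(P_t)].$$

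These quantities are nonnegative. They are finite, because the state is bounded at each fixed time.

### 3.1. Analysis of the spread under moving best positions

**Theorem 1.** *Let $\rho_i=\mathcal E_i+K_i+\sqrt{J_i(\mathcal E_i+K_i)}$. If $\kappa\le\kappa^*$, then*

$$U_i+(\kappa^*-\kappa)J_i\le C\rho_i .$$

**Proof.** Set $X_{-1}=X_0-V_0$ and $m_{-1}=m_0$. There are four steps.

(i) *A uniform bound.* Since $F(G_t)\le F(P_t)\le\mathcal E_i$, the points $P_t,G_t,m_t$ have norm at most $\sqrt{2\mathcal E_i}$. By (10), $E_t|N_{t+1}|^2\le R(|X_t|+\sqrt{2\mathcal E_i})^2$. Apply (11) to

$$X_{t+1}=\psi X_t-\omega X_{t-1}+\nu m_t+N_{t+1}.$$

The $N_t$ are orthogonal in $L^2$, so $x_k=\max_{0\le t\le k}(E|X_t|^2)^{1/2}$ satisfies $x_k\le C\sqrt{\mathcal E_i}+\sqrt{HR}\,x_k$. As $HR<1$,

$$\sup_tE\big(|X_t|^2+|V_t|^2\big)\le C\mathcal E_i.\tag{13}$$

(ii) *Terms linear in $Y_t$.* Let $W_t=(1-\omega)Y_t+\omega V_t$. This is a version of the auxiliary sequence used for the heavy-ball method [10]. By (9),

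$$\nu Y_t=N_{t+1}-\Delta W_t-(1-\omega)\Delta m_t.$$

Let $g_t$ be either $Z_t$ or $\nabla F(m_t)$. In both cases $g_t$ is known at time $t$, $|g_t|\le C\sqrt{\mathcal E_i}$, and $\|\Delta g\|\le C\sqrt{K_i}$. In particular $E\langle g_t,N_{t+1}\rangle=0$. Summation by parts gives

$$\sum_{t<n}\langle g_t,\Delta W_t\rangle=\langle g_{n-1},W_n\rangle-\langle g_0,W_0\rangle-\sum_{t=1}^{n-1}\langle\Delta g_{t-1},W_t\rangle .$$

By (13) and $|W_t|\le Cq_t$, the expectation of this sum is $O(\mathcal E_i+\sqrt{J_iK_i})$.

It remains to treat $\sum_{t<n}E\langle g_t,\Delta m_t\rangle$. For $g=Z$, it is $O(\sqrt{J_iK_i})$ by the Cauchy–Schwarz inequality. For $g=\nabla F(m)$, Taylor's formula shows that it equals $EF(m_n)-F(m_0)+O(K_i)=O(\mathcal E_i+K_i)$. Thus

$$\sum_{t<n}E\langle Z_t,Y_t\rangle=O(\rho_i),\qquad \sum_{t<n}E\langle\nabla F(m_t),Y_t\rangle=O(\rho_i).\tag{14}$$

(iii) *The variance.* The process $Y$ satisfies

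$$Y_{t+1}=\psi Y_t-\omega Y_{t-1}+N_{t+1}-\Delta m_t+\omega\Delta m_{t-1}.$$

Apply (11), using orthogonality for the $N_t$ and Young's convolution inequality for the $\Delta m_t$. This gives

$$\|Y\|\le\Big(H\sum_{t<n}E|N_{t+1}|^2\Big)^{1/2}+C\sqrt{\mathcal E_i+K_i}.$$

The sum in parentheses is at most $CJ_i$. Squaring, and then using (10) and (14), yields $\|Y\|^2\le HR\|Y\|^2+HQ\|Z\|^2+C\rho_i$. By (12),

$$\|Y\|^2\le\sigma^2\|Z\|^2+C\rho_i.\tag{15}$$

(iv) *Convexity.* The Hessian bounds and $F(G_t)\le F(P_t)$ give

$$F(X_t)\le F(m_t)+\langle\nabla F(m_t),Y_t\rangle+\frac\kappa2|Y_t|^2,\qquad F(m_t)\le F(P_t)-\frac{\mu(1-\mu)}2|Z_t|^2 .$$

Add these inequalities, take expectations and sum over $t<n$. By (12), (14) and (15),

$$U_i+\tfrac12\sigma^2(\kappa^*-\kappa)\|Z\|^2\le C\rho_i.$$

Finally, (9) implies $(1-\omega)\|V\|\le|V_0|+2\nu\|s\|$, so that

$$J_i\le C(\mathcal E_i+\|s\|^2).\tag{16}$$

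Since $s_t\le C(|Y_t|+|Z_t|)$, Eqs. (15) and (16) give $J_i\le C(\|Z\|^2+\rho_i)$. The theorem follows. □

### 3.2. Analysis of the objective value after one step

A best position could move far while its value hardly improves. The following auxiliary theorem shows that this is unlikely. For quadratic $F$, such a bound follows from the inequality of Carbery and Wright [5]. For general $F$, the proof adapts the integration by parts used for density estimates in Malliavin calculus [15].

**Theorem 2.** *Let $F\in\mathcal C_\kappa$, let $x,b\in\mathbb R^D$, and let $u$ be uniform on $[-1,1]^D$. For every interval $\mathcal I$ of length $\ell$, the probability $p=\Pr(F(x+b\circ u)\in\mathcal I)$ satisfies*

$$p^4|b|^2\le512\,\kappa\sqrt D\,\ell .$$

**Proof.** Assume $b\ne0$ and discard the coordinates with $b_d=0$. Put

$$\varphi(u)=F(x+b\circ u),\qquad y_d=\frac{\partial_d\varphi}{b_d^2},\qquad a_d=(1-u_d^2)\tanh y_d .$$

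Then $\partial_ky_d=F_{dk}b_k/b_d$, where $F_{dk}$ are the entries of the Hessian. Hence $|\partial_da_d|\le2+\kappa\le3\kappa$, and $|\partial_ka_d\,\partial_da_k|\le F_{dk}^2$ for $d\ne k$.

For $d\ne k$, two integrations by parts give

$$E[\partial_da_d\,\partial_ka_k]=E[\partial_ka_d\,\partial_da_k].$$

The boundary terms vanish because of the factors $1-u_d^2$ and $1-u_k^2$. The computation is justified by approximating the functions $\tanh y_d$ in $C^1$ by smooth ones. Since $\sum_{d,k}F_{dk}^2\le\kappa^2D$, it follows that $E(\operatorname{div}a)^2\le10\kappa^2D$.

Let $\chi$ be the primitive of $\mathbf 1_{\mathcal I}$ with $|\chi|\le\ell/2$. The level sets of the strictly convex function $\varphi$ are null sets, so another integration by parts gives

$$\sum_db_d^2\,E\big[\mathbf 1_{\mathcal I}(\varphi)(1-u_d^2)\,y_d\tanh y_d\big]=-E[\chi(\varphi)\operatorname{div}a]\le2\kappa\sqrt D\,\ell .$$

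Every integrand on the left is nonnegative. Let $r=p/4$. Since $\partial_dy_d\ge1$, one has $\Pr(|y_d|<r)\le r$. Also $\Pr(1-u_d^2<r)\le r$. Therefore, with probability at least $p/2$, the $d$th integrand is at least $r^2\tanh r\ge r^3/2$. The left side is thus at least $|b|^2p^4/256$. □

Theorem 2 is applied to a particle as follows. One of $|P_t-X_t|$ and $|G_t-X_t|$ is at least $s_t/\sqrt2$. Condition on the history and on the random vector that multiplies the other difference in (6). Then $X_{t+1}=x+b\circ u$ with $|b|\ge s_t/C$. Consequently, for all $0<\delta<1$,

$$\Pr\nolimits_t\Big(|F(X_{t+1})-F(P_t)|<\frac{\delta^4s_t^2}{C\sqrt D}\Big)\le\delta .\tag{17}$$

The same representation gives

$$\Pr\nolimits_t\big(|X_{t+1}-P_t|<2\delta s_t\big)\le C\delta .\tag{18}$$

Indeed, suppose $|x+b\circ u-P_t|^2<r^2|b|^2/2$. Then the coordinates $d$ with $|x_d+b_du_d-P_{t,d}|<r|b_d|$ carry more than half of $|b|^2$. Each coordinate has this property with probability at most $r$, so Markov's inequality bounds the probability of the event by $2r$. Taking $r=C\delta$ proves (18).

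### 3.3. Analysis of the movement of the best positions

**Theorem 3.** *For $0<\delta\le\min\{1/2,(1-\omega)/(4\nu)\}$,*

$$\sum_iK_i\le CM\Big(\delta\sum_iJ_i+\delta^{-6}\sqrt D\,\mathcal E\Big).$$

**Proof.** For particle $i$, define

$$A_t=\{F(X_{t+1})<F(P_t)\},\qquad B_t=\{s_t<\delta|V_t|\},\qquad L_i=\sum_{t<n}E[q_t^2\mathbf 1_{A_t}].$$

By (9), both $|X_{t+1}-P_t|$ and $|X_{t+1}-G_t|$ are at most $Cq_t$. The point $P_t$ moves only on $A_t$. When $G_t$ moves, it moves to the new position of a particle for which $A_t$ occurs. Hence $\sum_iK_i\le CM\sum_iL_i$, and it suffices to prove

$$L_i\le C\big(\delta J_i+\delta^{-6}\sqrt D\,\mathcal E_i\big).$$

First consider the steps outside $B_t$. Let $\gamma_t=F(P_t)-F(P_{t+1})\ge0$, so that $\sum_t\gamma_t\le\mathcal E_i$. If $s_t>0$, then (17) and Markov's inequality give

$$\Pr\nolimits_t(A_t)\le\delta+C\delta^{-4}\sqrt D\,s_t^{-2}E_t\gamma_t .$$

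Outside $B_t$ one has $q_t^2\le2\delta^{-2}s_t^2$. Therefore

$$L_i':=\sum_{t<n}E[q_t^2\mathbf 1_{A_t\setminus B_t}]\le\delta J_i+C\delta^{-6}\sqrt D\,\mathcal E_i.\tag{19}$$

On $B_t$ the next step is almost deterministic, and a different argument is needed. Let $\beta_t=|V_t|^2\mathbf 1_{B_t}$ and $\bar\omega=(1+\omega)/2$. Suppose that $B_{t+1}$ occurs. At least one of three cases applies.

(1) $B_t$ occurs. Then $|V_{t+1}|\le(\omega+2\nu\delta)|V_t|\le\bar\omega|V_t|$.

(2) $A_t\setminus B_t$ occurs. Then $|V_{t+1}|\le Cq_t$.

(3) $A_t$ does not occur. Then $P_{t+1}=P_t$, so $|X_{t+1}-P_t|<\delta|V_{t+1}|$. Since $|V_{t+1}|\le|X_{t+1}-P_t|+s_t$, it follows that $|V_{t+1}|<2s_t$ and $|X_{t+1}-P_t|<2\delta s_t$.

By (18), the third case has conditional probability at most $C\delta$. Hence

$$E\beta_{t+1}\le\bar\omega^2E\beta_t+CE[q_t^2\mathbf 1_{A_t\setminus B_t}]+C\delta\,Es_t^2 .$$

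Summing gives $\sum_{t<n}E\beta_t\le C(\mathcal E_i+L_i'+\delta J_i)$. On $B_t$ one has $q_t^2\le2\beta_t$, so $L_i\le L_i'+2\sum_{t<n}E\beta_t$. Together with (19), this is the required bound. □

### 3.4. Analysis of stagnation above the threshold

In this subsection, constants may also depend on $M$ and on a velocity scale $\lambda$. Let $p_1,\dots,p_M,w_1,\dots,w_M$ be independent and uniform on $[-\sqrt3,\sqrt3]^D$, so that every coordinate has variance one. Let $\Pi$ be the orthogonal projection onto the span of the $p_j$, and put

$$F(x)=\frac\kappa2|x|^2-\frac{\kappa-1}2|\Pi x|^2 .$$

Then $F\in\mathcal C_\kappa$ and $F(p_j)=|p_j|^2/2$. For $\kappa=1$ this is the sphere function, whatever the $p_j$ are. Start the swarm from $X_i(0)=P_i(0)=p_i$. Give the best particle velocity zero, and give every other particle $i$ velocity $\lambda w_i$.

**Theorem 4.** *Let $M\ge2$, $\kappa\ge1$ and $\kappa>\kappa^*$. For every sufficiently large fixed $\lambda$ there is $\alpha>0$ such that the following holds for the swarm above, for all large $D$. With probability at least $1-e^{-\alpha D}$, no best position changes up to time $e^{\alpha D}$, and $S(t)\ge D/2$ throughout this period.*

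**Proof.** Until some best position changes, the best particle stays at rest and the others move with frozen attractors. Fix an ordered pair $i\ne g$, without conditioning on which particle is best. Let $\tilde X_t$ be the trajectory that starts from $(p_i,\lambda w_i)$, uses the random numbers of particle $i$, and has its attractors frozen at $P=p_i$ and $G=p_g$. It will be shown that, for some $\alpha'>0$,

$$\Pr\big(F(\tilde X_t)\le F(p_i)\big)\le Ce^{-\alpha'D}\quad\text{for all }t\ge1.\tag{20}$$

The data belonging to different coordinates are independent and identically distributed. With the coordinate index omitted, a coordinate of $\tilde X_t$ is

$$x_t=\xi_tp_i+(1-\xi_t)p_g+\lambda\zeta_tw_i .$$

Here $\xi$ is the scalar trajectory with attractors $P=1$, $G=0$, started at $1$ with velocity $0$. The trajectory $\zeta$ has $P=G=0$ and starts at $0$ with velocity $1$. The pair $(\xi,\zeta)$ is independent of the initial data.

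(i) *Moments.* Both scalar trajectories arise by iterating independent, identically distributed affine maps of the plane with bounded coefficients. Let $\Lambda_t$ be the product of $t$ of their linear parts. For a solution $y$ with $P=G=0$ and bounded initial data, Eqs. (10) and (11) give $\|y\|\le C+\sqrt{HR}\,\|y\|$ for every horizon. Thus $\sum_tE|\Lambda_t|^2<\infty$ in operator norm. By submultiplicativity, $E|\Lambda_t|^2$ decays geometrically.

Composing the maps in reverse order, as in [9], preserves the law at each time and produces a Cauchy sequence in $L^2$. So the families $\xi_t^2$, $\zeta_t^2$ and $x_t^2$ are uniformly integrable, and $\operatorname{Var}\xi_t$ has a limit $v$. Eqs. (10) and (11) give $E\xi_t\to\mu$ and $v=H(Rv+Q)$. Hence $v=\sigma^2$, in agreement with [12].

Define $\Gamma_t=\kappa Ex_t^2-(\kappa-1)\sum_j(E[x_tp_j])^2$. A direct calculation gives

$$\Gamma_t=1+2\big[\kappa\operatorname{Var}\xi_t-E\xi_t\,(1-E\xi_t)\big]+\kappa\lambda^2E\zeta_t^2 .$$

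The bracket tends to $(\kappa-\kappa^*)\sigma^2>0$. Moreover $E\zeta_t^2>0$ for all $t\ge1$, because $\zeta_1=\omega$ and $E\zeta_{t+1}^2\ge R\,E\zeta_t^2$. A large $\lambda$ therefore takes care of the finitely many early times, and $\Gamma_t\ge1+\eta$ for some $\eta>0$ and all $t\ge1$.

(ii) *Concentration.* Let $\varepsilon>0$ be small, and put $\hat x_t=x_t\mathbf 1\{|x_t|\le\Theta\}$. By uniform integrability, $\Theta\ge3\sqrt3/\varepsilon$ can be chosen so that, for all $t$ and $j$,

$$E\hat x_t^2\ge Ex_t^2-\varepsilon,\qquad |E[(x_t-\hat x_t)p_j]|\le\varepsilon .$$

Consider the averages of $\hat x_t^2$, $\hat x_tp_j$ and $p_jp_k$ over the $D$ coordinates. By Hoeffding's inequality, they all lie within $\varepsilon$ of their expectations, except with probability $Ce^{-\alpha'D}$, where $\alpha'$ does not depend on $t$.

Suppose that they do, and that $F(\tilde X_t)\le F(p_i)$. Then $|\tilde X_t|^2\le|p_i|^2\le3D$, so the average of $|x_t-\hat x_t||p_j|$ is at most $3\sqrt3/\Theta\le\varepsilon$. Thus $\langle\tilde X_t,p_j\rangle/D$ is within $3\varepsilon$ of $E[x_tp_j]$. The matrix $(\langle p_j,p_k\rangle/D)$ is entrywise within $\varepsilon$ of the identity. It follows that

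$$\frac{|\Pi\tilde X_t|^2}D\le\sum_j(E[x_tp_j])^2+C\varepsilon,\qquad \frac{|\tilde X_t|^2}D\ge Ex_t^2-2\varepsilon,$$

with $C$ independent of $\varepsilon$, $t$ and $D$. Hence $2F(\tilde X_t)/D\ge1+\eta-C\varepsilon$, whereas $2F(p_i)/D\le1+\varepsilon$. For small $\varepsilon$ this is a contradiction, which proves (20).

(iii) *Union bound.* Take $\alpha=\alpha'/3$, and sum (20) over all pairs and all $1\le t\le e^{\alpha D}$. The estimates on $\langle p_j,p_k\rangle$ also give $|p_i-p_g|^2\ge D$ for all $i\ne g$, outside an event of probability $Ce^{-\alpha'D}$. While the best positions are unchanged, this implies $S(t)\ge|p_i-p_g|^2/2\ge D/2$. □

### 3.5. Convergence time of the standard particle swarm system

**Theorem 5.** *Let $0<\omega<1$, $c_1,c_2>0$, $f(1)>0$, $M\ge2$ and $\kappa\ge1$. The worst-case convergence time (4) satisfies:*

*(a) if $\kappa<\kappa^*$, then $T_\kappa(D)\le CM^7\sqrt D$;*

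*(b) if $\kappa=\kappa^*$, then $T_\kappa(D)\le CM^7D^{15/2}$;*

*(c) if $\kappa>\kappa^*$, then $T_\kappa(D)\ge e^{\alpha D}$ for all large $D$.*

*Here $C$ depends only on $\omega,c_1,c_2,\kappa$, and $\alpha>0$ depends only on these and on $M$.*

**Proof.** (a) Theorem 1 gives $J_i\le C\rho_i$. Solving this quadratic inequality in $\sqrt{J_i}$ gives $J_i\le C(\mathcal E_i+K_i)$. By Theorem 3,

$$\sum_iJ_i\le CM\delta\sum_iJ_i+CM\delta^{-6}\sqrt D\,\mathcal E .$$

Choose $\delta$ to be a small constant multiple of $1/M$, and absorb the first term on the right. Since $\sum_iJ_i=\sum_{t<n}ES(t)$ and the constants do not depend on $n$, the claim follows as $n\to\infty$.

(b) Eq. (17) with $\delta=1/2$ gives $s_t^2\le C\sqrt D\,E_t|F(X_{t+1})-F(P_t)|$. By the update rule (8),

$$|F(X_{t+1})-F(P_t)|=[F(X_{t+1})-F(P_{t+1})]+[F(P_t)-F(P_{t+1})].$$

Summing over $t<n$ and using (13) gives $\|s\|^2\le C\sqrt D\,(U_i+\mathcal E_i)$. By (16) and Theorem 1, $J_i\le C\sqrt D\,\rho_i$, and hence $J_i\le CD(\mathcal E_i+K_i)$. Now argue as in (a), with $\delta$ a small constant multiple of $1/(MD)$.

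(c) For the swarm of Theorem 4, the expectation of $\sum_tS(t)$, averaged also over the initial data, is at least $De^{\alpha D}/4$ for large $D$. The initial energy is always at most $3M(1+\lambda^2)D$. Some realization of the initial data therefore gives the claim, after $\alpha$ is decreased. □

The algorithm commutes with rescaling of the coordinates. So (a) and (b) also hold when $\Lambda\preceq\nabla^2F\preceq\kappa\Lambda$ for a positive diagonal matrix $\Lambda$, provided that squared lengths are measured by $\langle x,\Lambda x\rangle$. Every separable positive definite quadratic then has $\kappa=1$.

## 4. Parameter selection guidelines

Theorem 5 assigns to each positive stable parameter tuple a limit $\kappa^*$ on the condition numbers for which polynomial convergence time can be guaranteed. If $\kappa^*<1$, no such guarantee holds even for the sphere function.

Condition (2) is equivalent to $0<\kappa^*<c_2/c_1$. When $c_1\ge c_2$, every tuple satisfying it therefore has at least exponential worst-case convergence time on the sphere. When $c_1=c_2$, these are the only stable tuples with that property. The three popular settings discussed in [12] are all on the slow side:

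| Source | $\omega$ | $c_1$ | $c_2$ | $\kappa^*$ |
|---|---|---|---|---|
| [6] | 0.729 | $2.8\,\omega$ | $1.3\,\omega$ | 0.12 |
| [8] | 0.729 | 1.49 | 1.49 | 0.24 |
| [20] | 0.6 | 1.7 | 1.7 | 0.32 |

For $c_1=c_2=c$, the condition $\kappa\le\kappa^*$ reads

$$c\le\frac{12(1-\omega^2)}{7-5\omega+\kappa(1+\omega)}.\tag{21}$$

Formally setting $\kappa=0$ gives the known boundary of second-order stability [12,17]. The objective thus enters through one additional term in the denominator. For the sphere, (21) becomes $c\le3(1-\omega^2)/(2-\omega)$, which is about $1.11$ at $\omega=0.729$.

These guidelines have two limits. A swarm that gathers quickly may do so at a non-optimal point [14,18], so (21) does not guarantee a good solution. Also, the lower bound is asymptotic in $D$ and is proved for the initialization of Section 3.4. It does not say that every run with the tabulated parameters is slow.

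## 5. Conclusions

For positive second-order stable parameters, the worst-case convergence time of the standard PSO algorithm on smooth strongly convex functions is polynomial in the dimension exactly when $f(1)\ge\kappa c_1c_2(1+\omega)/6$. The variance computed under stagnation therefore determines a sharp threshold for the swarm in which all best positions move. For equal acceleration coefficients and the sphere function, this is the inequality of Jiang, Luo and Yang with its direction reversed.

The powers of $M$ and $D$ in the upper bounds are not claimed to be optimal. In particular, it remains open whether the convergence time is bounded independently of $D$ when $\kappa<\kappa^*$. It is also open whether Theorem 4 holds over its whole parameter range when the best particle receives a random initial velocity like the others.

## References

[1] P. Bianchi, R.-A. Dragomir, Y. Yesbay, A continuous-time limit for particle swarm optimization, arXiv:2610.07373, 2026.

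[2] M.R. Bonyadi, Z. Michalewicz, Stability analysis of the particle swarm optimization without stagnation assumption, IEEE Trans. Evol. Comput. 20 (2016) 814–819.

[3] M.R. Bonyadi, Z. Michalewicz, Impacts of coefficients on movement patterns in the particle swarm optimization algorithm, IEEE Trans. Evol. Comput. 21 (2017) 378–390.

[4] G. Borghi, H. Huang, D. Kim, Long-time stability and convergence of particle swarm optimization, arXiv:2607.24696, 2026.

[5] A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, Math. Res. Lett. 8 (2001) 233–248.

[6] A. Carlisle, G. Dozier, An off-the-shelf PSO, in: Proc. Workshop on Particle Swarm Optimization, Indianapolis, 2001.

[7] C.W. Cleghorn, A.P. Engelbrecht, Particle swarm stability: a theoretical extension using the non-stagnate distribution assumption, Swarm Intell. 12 (2018) 1–22.

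[8] M. Clerc, J. Kennedy, The particle swarm: explosion, stability, and convergence in a multidimensional complex space, IEEE Trans. Evol. Comput. 6 (2002) 58–73.

[9] P. Diaconis, D. Freedman, Iterated random functions, SIAM Rev. 41 (1999) 45–76.

[10] E. Ghadimi, H.R. Feyzmahdavian, M. Johansson, Global convergence of the heavy-ball method for convex optimization, in: Proc. European Control Conference, 2015.

[11] H. Huang, J. Qiu, K. Riedl, On the global convergence of particle swarm optimization methods, arXiv:2201.12460, 2022.

[12] M. Jiang, Y.P. Luo, S.Y. Yang, Stochastic convergence analysis and parameter selection of the standard particle swarm optimization algorithm, Inform. Process. Lett. 102 (2007) 8–16.

[13] J. Kennedy, R.C. Eberhart, Particle swarm optimization, in: Proc. IEEE Int. Conf. on Neural Networks, 1995, pp. 1942–1948.

[14] P.K. Lehre, C. Witt, Finite first hitting time versus stochastic convergence in particle swarm optimisation, arXiv:1105.5540, 2011.

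[15] D. Nualart, The Malliavin Calculus and Related Topics, second ed., Springer, 2006.

[16] E.T. Oldewage, A.P. Engelbrecht, C.W. Cleghorn, Movement patterns of a particle swarm in high dimensional spaces, Inform. Sci. 512 (2020) 1043–1062. (Uses the variance of movement introduced in [3].)

[17] R. Poli, Mean and variance of the sampling distribution of particle swarm optimizers during stagnation, IEEE Trans. Evol. Comput. 13 (2009) 712–721.

[18] A. Raß, M. Schmitt, R. Wanka, Explanation of stagnation at points that are not local optima in particle swarm optimization by potential analysis, arXiv:1504.08241, 2015.

[19] M. Schmitt, R. Wanka, Particle swarm optimization almost surely finds local optima, Theoret. Comput. Sci. 561 (2015) 57–72.

[20] I.C. Trelea, The particle swarm optimization algorithm: convergence analysis and parameter selection, Inform. Process. Lett. 85 (2003) 317–325.
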